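# An exact tolerance threshold for whole-sequence convergence of penalty decomposition over sparse symmetric sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalty decomposition handles a cardinality constraint by alternating between a smooth block and a sparse block while a penalty parameter $\rho_k$ tends to infinity. Its general convergence theory describes accumulation points. This paper determines when the whole sequence converges. We consider semialgebraic or real analytic objectives that are bounded below and have a locally Lipschitz gradient, over a semialgebraic sparse symmetric set of dimension at least three. For exact block updates, warm starts, and penalties that grow at least geometrically, every bounded run converges on every such problem if and only if the inner tolerances satisfy $\varepsilon_k\ge\rho_k^{-1-o(1)}$. Under this condition the iterates have finite length. When it fails, there is an explicit polynomial on which the outer iterates stay bounded and do not converge, from a relatively open set of starting points. Solving the subproblems too accurately can therefore destroy convergence. The same analysis applies to general penalty methods with descent inner solvers on semialgebraic problems. With geometric penalties and tolerances $\varepsilon_k\ge\rho_k^{-o(1)}$, their bounded runs have finite length without any constraint qualification, and this tolerance condition is also sharp.

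**Keywords** Sparse optimization · penalty decomposition method · Łojasiewicz inequality · whole-sequence convergence · inner tolerance

**AMS Subject Classification:** 90C26; 90C30; 65K05; 14P10.

## 1 Introduction

Feature selection, portfolio design, and signal reconstruction ask for solutions with few nonzero entries, often subject to a budget, a sign restriction, or a norm bound. When the side constraint is **symmetric** in the coordinates, projecting onto the sparse feasible set reduces to sorting and a few convex projections. Penalty decomposition exploits this by keeping one copy of the variables for the objective and another for the constraints.

A user of such a method wants its output to settle at one point. For descent methods applied to a fixed semialgebraic function, the Kurdyka–Łojasiewicz (KL) inequality guarantees this. A penalty method, however, changes its function at every outer iteration. We show that convergence then depends on how accurately the subproblems are solved, and we find the exact threshold.

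### 1.1 Problem Definition

We study

$$\min_{x\in\Omega}f(x),\qquad \Omega:=C\cap C_s\neq\emptyset,\qquad C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\},\tag{CCOP}$$

where $s<n$, the set $C$ is closed, convex, and invariant under coordinate permutations, and $f$ is smooth and possibly nonconvex. At outer iteration $k$, the penalty decomposition (PD) method alternately minimizes

$$q_{\rho_k}(x,y):=f(x)+\frac{\rho_k}{2}\|x-y\|^2$$

over $x\in\mathbb R^n$ and $y\in\Omega$, until $\|\nabla_xq_{\rho_k}\|\le\varepsilon_k$.

A fixed point of these updates satisfies $y-x=\nabla f(x)/\rho_k$. Unless the full gradient vanishes in the limit, agreement of the blocks thus requires $\rho_k\to\infty$. We ask for which sequences $\{\rho_k\}$ and $\{\varepsilon_k\}$ bounded iterates must converge.

### 1.2 Related Work

**Sparse symmetric sets** were studied by Beck and Hallak [3], who gave projection algorithms and a hierarchy of optimality conditions.

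**Penalty decomposition** for sparse problems is due to Lu and Zhang [15]. Inexact versions and geometric constraints are treated in [11,14]. These works establish stationarity of accumulation points, and the lack of whole-sequence results is noted as a limitation of PD in [19]. Our starting point is the paper of Mousavi, Kimiaei, Babaie-Kafaki, and Kungurtsev [16], which seeks convergence of the entire sequence over sparse symmetric sets and caps the penalty. Its revised version states the main guarantees for accumulation points of a method safeguarded by projected gradient steps.

**KL theory** [4,12] gives finite length for descent methods on a fixed function [1,2]. It extends to Lagrangian schemes whose penalty eventually stabilizes [5], and to perturbations that decay fast enough [8,10]. It does not directly cover a family of functions, because the inequality need not be uniform in the parameter. For example, descent on $x\mapsto\lambda x$ travels a unit distance while lowering the value by only $\lambda$. Exact solution paths converge under definability assumptions (see [9] for central paths), but a warm-started method need not stay on one path.

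Two ideas from **real analytic geometry** enter our proofs. One is to bound lengths through curves of nearly minimal slope, following Kurdyka [12] and D'Acunto and Kurdyka [6]. The other is to divide a function by a small quantity and study the asymptotic critical values of the quotient, as in the proof of the gradient conjecture by Kurdyka, Mostowski, and Parusiński [13].

### 1.3 Main Contributions

#### 1.3.1 Whole-Sequence Convergence

The positive results concern bounded runs on tame problems, a class that includes semialgebraic and real analytic data.

(i) **A length bound with a vanishing parameter.** For descent on $\varphi+\lambda h$, with $h$ locally Lipschitz and any nonincreasing schedule $\lambda\to0$, there is $\delta>0$ such that the steps with residual at least $\lambda^{1+\delta}$ have finite total length (Theorem 1).

(ii) **Convergence of PD.** Let $f$ be bounded below with a locally Lipschitz gradient. Then PD has finite length if $\varepsilon_k\ge\rho_k^{-1-o(1)}$ and $\rho_k\ge k^{1/2-o(1)}$ (Theorem 2).

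(iii) **Convergence of general penalty methods.** With a descent inner solver, finite length holds if $\varepsilon_k\ge\rho_k^{-o(1)}$ and $\rho_k\ge k^{1-o(1)}$. No constraint qualification is needed (Theorem 3).

#### 1.3.2 Sharpness

Suppose that the penalties grow at least geometrically and that $\varepsilon_k\le\rho_k^{-\gamma}$ infinitely often, for some $\gamma>1$. On every sparse symmetric set of dimension at least three, we construct a polynomial on which PD stays bounded and does not converge (Theorem 4). This gives the exact threshold (Corollary 1). The same construction shows that the exponent $1/2$ in (ii) and the tolerance condition in (iii) cannot be improved (Proposition 2).

### 1.4 Paper Organization

Section 2 collects the tools, and Section 3 states the algorithm. Section 4 proves the convergence results, Section 5 proves their sharpness, and Section 6 concludes.

## 2 Preliminaries and Methodological Foundations

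### 2.1 Notation and Foundational Concepts

Norms are Euclidean. For a closed set $S$, we write $P_S$, $\iota_S$, and $N_S$ for its projection, indicator function, and limiting normal cone. For a lower semicontinuous (lsc) function $H$, let $\partial H$ be its limiting subdifferential and set

$$|\partial H|(x):=\operatorname{dist}(0,\partial H(x)).$$

If $h$ is $M$-Lipschitz near $x$, the sum rule [18, Exercise 10.10] gives $|\partial H|(x)\le|\partial(H+h)|(x)+M$. A sequence $\{x_j\}$ has **finite length** if $\sum_j\|x_j-x_{j-1}\|<\infty$.

### 2.2 Symmetric Sets and Optimality Conditions

For $\mathcal L\subseteq\{1,\dots,n\}$ with $|\mathcal L|=s$, let $S_{\mathcal L}$ be the subspace of vectors supported in $\mathcal L$. The set $\Omega$ is the union of the convex **pieces** $C\cap S_{\mathcal L}$. By symmetry they have a common dimension, denoted by $\dim\Omega$. It equals $s$ for the full space, the orthant, and $\ell_p$-balls, and $s-1$ for the simplex.

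A point $x\in\Omega$ is **basic feasible** (BF) if $-\nabla f(x)\in N_{C\cap S_{\mathcal L}}(x)$ for every piece containing $x$. It is **CC-M stationary** if $-\nabla f(x)\in N_C(x)+N_{C_s}(x)$.

### 2.3 Tame Sets and Functions

Fix a polynomially bounded o-minimal structure on the real field [7]. We call a set or function **tame** if its restriction to every closed ball is definable in this structure. The globally subanalytic structure makes all semialgebraic sets and functions, and all real analytic functions on $\mathbb R^n$, tame. The reader may take "definable" to mean "semialgebraic" throughout.

Besides closure under first-order definitions and definable choice, we use three standard facts.

**(F1)** A bounded definable function of one variable has one-sided limits. If $\xi(g,\lambda)$ is a definable map on a subset of $\mathbb R^2$, then the domain of $\xi(\cdot,\lambda)$ splits into points and open intervals on which every coordinate is $C^1$ and monotone. Their number is bounded independently of $\lambda$ [7, Section 4].

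**(F2)** A definable function on $(0,1)$ either vanishes near $0$ or is asymptotic to $cg^q$ as $g\downarrow0$, for some $c\ne0$ and $q\in\mathbb R$ [7, Section 4].

**(F3)** Let $H$ be lsc and definable, and let $\xi$ be a definable curve in its domain. For all but finitely many $g$, we have $(H\circ\xi)'(g)=\langle v,\xi'(g)\rangle$ for every $v\in\partial H(\xi(g))$. This follows from the projection formula for stratified functions [4, Proposition 4 and Corollary 9].

## 3 The Penalty Decomposition Method

Algorithm 1 is the scheme of [15], with the set $C$ assigned to the sparse block as in [16].

> **Algorithm 1** Penalty Decomposition (PD) for Solving (CCOP)
>
> **tuning parameters:** a nondecreasing sequence $0<\rho_k\to\infty$ and tolerances $\varepsilon_k\in(0,\infty]$.
>
> **input:** $y_0\in\Omega$. Set $j=0$.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Set $j\leftarrow j+1$ and $\lambda_j=1/\rho_k$.
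> 2. Choose $x_j\in\operatorname{argmin}_x q_{\rho_k}(x,y_{j-1})$ and $y_j\in P_\Omega(x_j)$.
> 3. If $\|\nabla_xq_{\rho_k}(x_j,y_j)\|>\varepsilon_k$, return to line 1.
> 4. Set $(x^{(k)},y^{(k)})=(x_j,y_j)$.
>
> **end for**

One execution of line 2 is a **sweep**, and $(x^{(k)},y^{(k)})$ are the **outer iterates**. The choice $\varepsilon_k=\infty$ gives the single-loop method. A run is **bounded** if $\{y_j\}$ is bounded, which is automatic for compact $C$. Optimality of $x_j$ gives

$$\nabla_xq_{\rho_k}(x_j,y_j)=\rho_k(y_{j-1}-y_j).\tag{1}$$

**Remark 1 (Finite inner loops)** Let $f$ be bounded below with a locally Lipschitz gradient. In a bounded run $\{x_j\}$ is also bounded, since $\|x_j-y_{j-1}\|^2\le2\lambda_j(f(y_{j-1})-\inf f)$. For fixed $k$, each return to line 1 therefore lowers $q_{\rho_k}$ by at least a fixed positive amount. Hence every inner loop terminates.

## 4 Convergence Analysis

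### 4.1 Required Assumptions

**Assumption 1 (Problem data)** *The function $f$ is tame and bounded below, and $\nabla f$ is locally Lipschitz. The set $\Omega$ is tame.*

**Assumption 2 (Penalty growth)** *For every $\delta>0$, $\sum_k\rho_k^{-2-\delta}<\infty$.*

**Assumption 3 (Tolerance floor)** *For every $\delta>0$, $\varepsilon_k\ge\rho_k^{-1-\delta}$ for all large $k$.*

Assumption 2 holds whenever $\rho_k\ge k^{1/2-o(1)}$, and in particular for geometric growth. Assumption 3 allows $\varepsilon_k=c/\rho_k$ with any $c>0$.

### 4.2 A Łojasiewicz Inequality outside a Shrinking Band

A tame family need not satisfy a uniform Łojasiewicz inequality. It does once a polynomially thin band of values is removed.

**Lemma 1 (Band inequality)** *Let $K$ be a closed ball, and let $G:\mathbb R^n\times(0,1]\to\mathbb R\cup\{+\infty\}$ be tame, with each $G_\lambda:=G(\cdot,\lambda)$ lsc. For every $g^*\in\mathbb R$ there are $\theta\in[\frac12,1)$, $\kappa>0$, and $g_0\in(0,1)$ such that*

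$$|\partial G_\lambda|(x)\ge|G_\lambda(x)-g^*|^\theta\quad\text{whenever }x\in K\text{ and }\lambda^\kappa\le|G_\lambda(x)-g^*|\le g_0 .$$

*Proof* Assume $g^*=0$. We treat positive values of $G$. Negative values are handled in the same way, after which one takes the larger $\theta$ and the smaller $\kappa$ and $g_0$. For $g\in(0,1)$, put

$$m(g,\lambda):=\min\big\{1,\ \inf\{|\partial G_\lambda|(x):x\in K,\ G_\lambda(x)=g\}\big\},\qquad m_0(g):=\lim_{\lambda\downarrow0}m(g,\lambda).$$

Both functions are definable. Where $m(g,\lambda)<1$, choose definably a point $\xi(g,\lambda)\in K$ with

$$G_\lambda(\xi)=g,\qquad|\partial G_\lambda|(\xi)<m(g,\lambda)+\lambda .$$

By (F1) and boundedness of $K$, there is $\ell$ independent of $\lambda$ with $\int\|\partial_g\xi\|\,dg\le\ell$. By (F3), $1\le(m+\lambda)\|\partial_g\xi\|$ for almost every $g$ in the domain of $\xi(\cdot,\lambda)$. Consequently,

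$$\int_0^1\frac{dg}{m(g,\lambda)+\lambda}\le\ell+1 .$$

Fatou's lemma shows that $1/m_0$ is integrable. By (F2), there is $\theta\in[\frac12,1)$ with $m_0(g)>g^\theta$ for all small $g$. For these $g$, the definable function

$$\Lambda(g):=\sup\{\lambda'\in(0,1]:m(g,\lambda)\ge g^\theta\text{ for all }\lambda\le\lambda'\}$$

is positive. By (F2) again, $\Lambda(g)>g^{1/\kappa}$ for some $\kappa>0$ and all small $g$. Thus $\lambda^\kappa\le g$ implies $m(g,\lambda)\ge g^\theta$. □

When $G$ does not depend on $\lambda$, letting $\lambda\downarrow0$ recovers the usual inequality for $|G-g^*|\le g_0$.

**Lemma 2 (Length of one step)** *Let $a,b,c>0$, $\theta\in[\frac12,1)$, and $\psi_\theta(g):=\operatorname{sign}(g)|g|^{1-\theta}$. Suppose that $-\frac12\le g'\le g''\le\frac12$ and $d,e\ge0$ satisfy*

$$g''-g'\ge aed,\qquad d\le be,\qquad|g'|^\theta\le ce .$$

*Then $d\le c'(\psi_\theta(g'')-\psi_\theta(g'))$, where $c'$ depends only on $a,b,c,\theta$.*

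*Proof* Put $D:=g''-g'\le1$. We have $d^2\le bD/a$, so we may assume $D>0$. For $g\in[g',g'']$,

$$d|g|^\theta\le d|g'|^\theta+dD^{1/2}\le\big(c/a+\sqrt{b/a}\big)D .$$

Divide by $D|g|^\theta$ and integrate over $[g',g'']$. □

### 4.3 A Length Bound for Descent with a Vanishing Parameter

**Theorem 1 (Finite length above the threshold)** *Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lsc and tame, and let $h:\mathbb R^n\times[0,1]\to\mathbb R$ be locally Lipschitz and tame. Put $H_\lambda:=\varphi+\lambda h(\cdot,\lambda)$. Let $\lambda_j\in(0,1]$ be nonincreasing with limit $0$, let $\{x_j\}\subset\operatorname{dom}\varphi$ be bounded, and write $d_j:=\|x_j-x_{j-1}\|$. Suppose that constants $a,b>0$ and residuals $e_j\ge0$ satisfy*

$$H_{\lambda_j}(x_j)+ae_jd_j\le H_{\lambda_j}(x_{j-1}),\qquad|\partial H_{\lambda_j}|(x_j)\le e_j,\qquad d_j\le be_j .\tag{2}$$

*Then there is $\delta>0$ such that*

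$$\sum_{j:\ e_j\ge\lambda_j^{1+\delta}}d_j<\infty .$$

*Proof* Let $K$ be a closed ball with the sequence in its interior. Let $M>0$ bound both $|h|$ and its Lipschitz constant on $K\times[0,1]$. We discard finitely many indices whenever convenient.

**Step 1: Convergence of the values.** On $K$ we have $|\lambda h(x,\lambda)-\lambda'h(x,\lambda')|\le2M|\lambda-\lambda'|$. By (2), the sequence $H_{\lambda_j}(x_j)+2M\lambda_j$ is therefore nonincreasing. It is bounded below, so $\varphi_j:=\varphi(x_j)$ converges. After subtracting a constant from $\varphi$, assume $\varphi_j\to0$.

Lemma 1, applied to $\varphi$, gives $\theta\in[\frac12,1)$ with $|\varphi_j|^\theta\le|\partial\varphi|(x_j)$. Hence

$$|\varphi_j|^\theta\le e_j+M\lambda_j,\qquad\varphi_{j-1}-\varphi_j\ge(ae_j-M\lambda_j)d_j .\tag{3}$$

Set $\nu:=(1-\theta)/\theta\in(0,1]$.

**Step 2: Fast and slow steps.** Call $j$ *fast* if $e_j>2M\lambda_j/a$, and *slow* otherwise. For fast $j$, (3) gives $\varphi_{j-1}-\varphi_j\ge\frac a2e_jd_j$ and $|\varphi_j|^\theta\le(1+\frac a2)e_j$. By Lemma 2,

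$$d_j\le c'\big(\psi_\theta(\varphi_{j-1})-\psi_\theta(\varphi_j)\big).\tag{4}$$

If only finitely many steps are slow, summing (4) proves the theorem. Assume that infinitely many are slow.

For slow $j$, (2) and (3) give

$$d_j=O(\lambda_j),\qquad|\varphi_j|=O(\lambda_j^{1+\nu}),\qquad\varphi_{j-1}\ge\varphi_j-O(\lambda_j^2).$$

Along a run of fast steps, $\varphi_j$ is nonincreasing. It is thus bounded above through the preceding slow step and below through the following one. We obtain

$$|\varphi_j|=O(\lambda_i^{1+\nu})\quad\text{for every slow }i\text{ and every }j\ge i .\tag{5}$$

**Step 3: Dyadic blocks.** List as $(\ell_i/2,\ell_i]$, with $\ell_1>\ell_2>\cdots$ powers of two, the dyadic intervals that contain $\lambda_j$ for some slow $j$. Let $p_i$ and $q_i$ be the first and last slow indices with $\lambda_j$ in the $i$th interval. All steps strictly between $q_i$ and $p_{i+1}$ are fast. Since $(1+\nu)(1-\theta)=\nu$, (4) and (5) give

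$$\sum_{q_i<j\le p_{i+1}}d_j=O(\ell_i^\nu).\tag{6}$$

These bounds are summable in $i$. It remains to treat the index set $J:=\bigcup_i\{j:p_i<j\le q_i\}$.

**Step 4: The rescaled values are almost monotone.** Put $G_\lambda:=H_\lambda/\lambda$ and $g_j:=G_{\lambda_j}(x_j)$. By (5),

$$g_j=h(x_j,0)+O(\ell_i^\nu)\qquad(p_i\le j\le q_i).$$

These values are bounded, and (6) gives $|g_{p_{i+1}}-g_{q_i}|=O(\ell_i^\nu)$.

For $j\in J$, write $g_j=g_{j-1}-D_j+\pi_j$, where

$$D_j:=G_{\lambda_j}(x_{j-1})-G_{\lambda_j}(x_j)\ge a\frac{e_j}{\lambda_j}d_j,\qquad\pi_j:=G_{\lambda_j}(x_{j-1})-G_{\lambda_{j-1}}(x_{j-1}).$$

We have $|\pi_j|\le|\varphi_{j-1}|(\lambda_j^{-1}-\lambda_{j-1}^{-1})+M(\lambda_{j-1}-\lambda_j)$. Using (5) and telescoping,

$$\sum_{p_i<j\le q_i}|\pi_j|=O(\ell_i^\nu).$$

Thus, along the blocks, all changes of $g_j$ other than the decreases $D_j$ are absolutely summable, with total $O(\ell_i^\nu)$ from block $i$ onward. It follows that $\sum_{j\in J}D_j<\infty$, that $g_j$ tends to a limit $g^*$ along the blocks, and that

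$$g_j-g^*=R_j+O(\lambda_j^\nu)\quad(j\in J),\qquad R_j:=\sum_{l\in J,\ l>j}D_l .\tag{7}$$

**Step 5: The band inequality.** Apply Lemma 1 to $G$ and $g^*$, obtaining exponents $\theta'$ and $\kappa$. Decrease $\kappa$ so that $\kappa<\nu$, and set $\delta:=\kappa\theta'$. Let $j\in J$ be large with $e_j\ge\lambda_j^{1+\delta}$. We claim that

$$e_j/\lambda_j\ge(R_j/2)^{\theta'} .$$

If $R_j<2\lambda_j^\kappa$, this follows from $e_j/\lambda_j\ge\lambda_j^{\kappa\theta'}$. Otherwise (7) gives $g_j-g^*\ge R_j/2\ge\lambda_j^\kappa$. The claim then follows from Lemma 1, because $|\partial G_{\lambda_j}|(x_j)\le e_j/\lambda_j$.

Now Lemma 2 applies with $g'=R_j$, $g''=R_j+D_j$, and $e=e_j/\lambda_j$. It gives

$$d_j\le c''\big((R_j+D_j)^{1-\theta'}-R_j^{1-\theta'}\big).$$

The right-hand sides are nonnegative and telescope over $J$. □

### 4.4 Full-Sequence Convergence of PD

**Theorem 2 (Global convergence under diverging penalties)** *Let Assumption 1 hold, and consider a bounded run of Algorithm 1.*

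*(i) There is $\delta>0$ such that the sweeps with $\|y_j-y_{j-1}\|\ge\lambda_j^{2+\delta}$ have finite total length.*

*(ii) If Assumptions 2 and 3 also hold, then $\{x_j\}$ and $\{y_j\}$ have finite length and a common limit $y^*\in\Omega$.*

*(iii) If, in addition to the hypotheses of (ii), $\varepsilon_k\to0$ or $\sum_j\lambda_j=\infty$, then $-\nabla f(y^*)\in N_{C\cap S_{\mathcal L}}(y^*)$ for some piece containing $y^*$. In particular, $y^*$ is BF if $\|y^*\|_0=s$, and it is CC-M stationary if $C$ is polyhedral or $0\in\operatorname{int}C$.*

*Proof* **The Moreau envelope.** Let $B$ be a closed ball with $\{y_j\}$ in its interior. Let $L>0$ be a Lipschitz constant of $\nabla f$ on the concentric ball $B'$ whose radius is larger by one. Define

$$f_\lambda(y):=\min_x\Big\{f(x)+\frac1{2\lambda}\|x-y\|^2\Big\}.$$

Choose $\bar\lambda\in(0,1]$ with $\bar\lambda L\le\frac14$ and $2\bar\lambda(\max_Bf-\inf f)\le1$. For $y\in B$ and $\lambda\le\bar\lambda$, every minimizer lies in $B'$ and solves $x=y-\lambda\nabla f(x)$. Subtracting two such equations shows that the minimizer $X(y,\lambda)$ is unique. It also shows that $X$, with $X(y,0):=y$, is Lipschitz on $B\times[0,\bar\lambda]$ and $2$-Lipschitz in $y$.

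By Danskin's theorem,

$$\nabla f_\lambda(y)=\nabla f(X(y,\lambda)),\qquad\partial_\lambda f_\lambda(y)=-\tfrac12\|\nabla f(X(y,\lambda))\|^2 .$$

Hence $\nabla f_\lambda$ is $2L$-Lipschitz on $B$, and $f_\lambda=f+\lambda h(\cdot,\lambda)$ with

$$h(y,\lambda)=-\frac12\int_0^1\|\nabla f(X(y,t\lambda))\|^2\,dt .$$

This formula shows that $h$ is Lipschitz. It is definable because it equals $(f_\lambda-f)/\lambda$ for $\lambda>0$ and $-\frac12\|\nabla f\|^2$ for $\lambda=0$. Extend $h$ by composing it with the projection onto $B\times[0,\bar\lambda]$, and set $\varphi:=f+\iota_\Omega$.

**(i)** Let $j$ be large, and write $\lambda=\lambda_j$, $\Delta=y_j-y_{j-1}$, and $d_j=\|\Delta\|$. Then $x_j=y_{j-1}-\lambda\nabla f_\lambda(y_{j-1})$. The inequality $\|y_j-x_j\|\le\|y_{j-1}-x_j\|$ gives $\langle\nabla f_\lambda(y_{j-1}),\Delta\rangle\le-d_j^2/(2\lambda)$. By the descent lemma,

$$f_\lambda(y_j)\le f_\lambda(y_{j-1})-\Big(\frac1{2\lambda}-L\Big)d_j^2\le f_\lambda(y_{j-1})-\frac{d_j^2}{4\lambda}.$$

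Since $x_j-y_j\in N_\Omega(y_j)$, the vector $\nabla f_\lambda(y_j)-\nabla f_\lambda(y_{j-1})-\Delta/\lambda$ belongs to $\partial H_\lambda(y_j)$. Its norm is at most $2d_j/\lambda$. Thus $\{y_j\}$ satisfies (2) with $e_j=2d_j/\lambda_j$, $a=\frac18$, and $b=\frac12$. Theorem 1 gives (i).

**(ii)** Let $k$ be large. By (1) and Assumption 3, every sweep of outer iteration $k$ except the last has $d_j>\varepsilon_k/\rho_k\ge\lambda_j^{2+\delta}$. So at most one sweep of this iteration is not covered by (i), and its length is below $\rho_k^{-2-\delta}$. Assumption 2 shows that $\{y_j\}$ has finite length. Since $x_j=X(y_{j-1},\lambda_j)$ and $X$ is Lipschitz, $\{x_j\}$ has finite length and the same limit.

**(iii)** Either hypothesis yields a subsequence along which $d_j/\lambda_j\to0$. By (1), $(x_j-y_j)/\lambda_j\to-\nabla f(y^*)$ along it. Pass to a further subsequence with all $y_j$ in one piece $C\cap S_{\mathcal L}$. Then $x_j-y_j\in N_{C\cap S_{\mathcal L}}(y_j)$, and this normal cone mapping has a closed graph.

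If $\|y^*\|_0=s$, only one piece contains $y^*$, so $y^*$ is BF. Under either condition on $C$, we have $N_{C\cap S_{\mathcal L}}=N_C+S_{\mathcal L}^\perp$ by [17, Corollary 23.8.1]. Since $S_{\mathcal L}^\perp\subseteq N_{C_s}(y^*)$, CC-M stationarity follows. □

**Remark 2 (Scope and implementation)** Parts (i) and (ii) hold for every closed tame set $\Omega$. Symmetry serves only to make the projection tractable. Assumption 3 can be enforced by replacing $\varepsilon_k$ with $\max\{\varepsilon_k,c/\rho_k\}$. Alternatively, with geometric penalties, one may keep any tolerances and cap the $k$th inner loop at $O(\rho_k^2)$ sweeps. The sweeps not covered by (i) then have total length $O(\sum_k\rho_k^{-\delta})$.

**Remark 3 (The reset safeguard)** Following [15], one may restart outer iteration $k$ from $y_0$ whenever its warm start $y$ has $f_{1/\rho_k}(y)>\Upsilon$. Take $\Upsilon>f(y_0)$. The safeguard keeps $q_{\rho_k}\le\Upsilon$, so the run is bounded if $f$ is coercive. After a reset at a late iteration $k$ of a bounded run, Step 1 of Theorem 1 bounds all subsequently tested values by $f(y_0)+2M/\rho_k<\Upsilon$. Hence there are finitely many resets, and Theorem 2 applies to the safeguarded method.

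### 4.5 General Penalty Methods without Constraint Qualifications

Consider the minimization of $f(x)$ subject to $p(x)=0$, where $p\ge0$ may take the value $+\infty$. Put $F_k:=f+\rho_kp$, with $0<\rho_k\to\infty$ nondecreasing, and start in $\operatorname{dom}p$. Outer iteration $k$ continues from the last point and takes finitely many steps $x\mapsto x^+$ satisfying

$$F_k(x^+)+a\rho_k\|x^+-x\|^2\le F_k(x),\qquad|\partial F_k|(x^+)\le b\rho_k\|x^+-x\|,\tag{8}$$

with fixed $a,b>0$. It ends no later than the first step with $\rho_k\|x^+-x\|\le\varepsilon_k$. Stopping as soon as $|\partial F_k|(x^+)\le b\varepsilon_k$ is one such rule.

Conditions (8) are those of [2], scaled by $\rho_k$. They hold for proximal point steps with weight $\rho_k$. They also hold for proximal alternating minimization [1] with that weight when $f$ depends only on $x$ and $p(x,y)=p_1(x)+p_2(y)+\frac12\|x-y\|^2$. This covers proximal PD with arbitrary closed tame constraints in both blocks.

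**Theorem 3 (Convergence of penalty methods)** *Let $f$ be locally Lipschitz, let $p$ be lsc, and let both be tame. Suppose that, for every $\delta>0$, $\sum_k\rho_k^{-1-\delta}<\infty$ and $\varepsilon_k\ge\rho_k^{-\delta}$ for all large $k$. Then every bounded run satisfying (8) and the above stopping rule has finite length.*

*Proof* Number the steps consecutively, and let $\lambda_j=1/\rho_k$ during iteration $k$. Dividing (8) by $\rho_k$ gives (2), with other constants, for $\varphi=p$, $h=f$, and $e_j=bd_j$. Take $\delta$ from Theorem 1. For large $k$, every step of iteration $k$ except the last has

$$e_j>b\varepsilon_k/\rho_k\ge b\lambda_j^{1+\delta/2}\ge\lambda_j^{1+\delta}.$$

So at most one step of this iteration is not covered by Theorem 1, and its length is below $\rho_k^{-1-\delta}/b$. These bounds are summable. □

For example, $\rho_k=2^k$ and $\varepsilon_k=1/k^2$ satisfy the hypotheses.

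## 5 Sharpness of the Convergence Conditions

### 5.1 A Polynomial with Two Opposite Valleys

Fix $r>1$ and $\gamma>1$. Choose an odd integer $N\ge3$ with $N\gamma>N+7$, choose $\vartheta\in(r^{-1/N},1)$, and set $\eta:=(1-\vartheta)/3$. For $z=(t,u,v)\in\mathbb R^3$, define

$$\zeta:=\frac{v/t-u}{\eta},\qquad Q(u,\zeta):=64(\zeta^2-1)^2+(u+2\zeta-1)^2,$$

$$W(z):=t^{N+7}Q(u,\zeta),\qquad p(z):=\frac{t^{N+1}}{N+1}+W(z),\qquad\Phi_\mu(z):=p(z)-\frac\mu2(1+t)^2 .$$

Since $Q$ has degree four in $\zeta$, the function $W$ extends to a polynomial divisible by $t^{N+3}$. The polynomial $p$ is a sum of three squares. For $t\ne0$,

$$\partial_vW=t^{N+6}Q_\zeta/\eta,\qquad\partial_uW=t^{N+7}(Q_u-Q_\zeta/\eta),\tag{9}$$

where $Q_u=2(u+2\zeta-1)$ and $Q_\zeta=256\zeta(\zeta^2-1)+2Q_u$.

Every critical point of $p$ has $t=0$. Indeed, for $t\neq0$, the $t$-derivative of $p$ in the coordinates $(t,u,\zeta)$ is $t^N+(N+7)t^{N+6}Q$, which has the sign of $t$.

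The mechanism is as follows. The function $Q$ has a valley near $\zeta=-1$ that leads to $u=3$, and a valley near $\zeta=1$ that leads to $u=-1$. When $\mu$ drops, $t$ moves to about $\mu^{1/N}$ before $u$ and $v$ can react. This changes $\zeta$ and carries a point at the bottom of one valley across the ridge. An accurate inner loop then follows the other valley to its bottom.

### 5.2 Boundedness and Divergence of Proximal Iterates

Consider

$$z_j\in\operatorname*{argmin}_z\Big\{\Phi_{\mu_j}(z)+\frac1{2\alpha_j}\|z-z_{j-1}\|^2\Big\},\qquad\text{so that}\qquad z_j=z_{j-1}-\alpha_j\nabla\Phi_{\mu_j}(z_j).\tag{10}$$

Here $\alpha_j\in(0,1]$, the sequence $\mu_j>0$ is nonincreasing, and

$$\mu_1\le\frac1{8(N+1)},\qquad\|z_0\|<1,\qquad p(z_0)<\frac1{2(N+1)} .\tag{11}$$

**Lemma 3 (Uniform bound)** *Under (10) and (11), $|t_j|\le1$ and $\|(u_j,v_j)\|\le15$ for all $j$.*

*Proof* Suppose $|t_i|\le1$ for $i<j$. A step does not increase $\Phi_\mu$, and lowering $\mu$ to $\mu'$ raises it by at most $2(\mu-\mu')$. Hence

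$$\Phi_{\mu_j}(z_j)\le p(z_0)+2\mu_1<\frac3{4(N+1)} .$$

If $|t_j|>1$, then $\Phi_{\mu_j}(z_j)\ge t_j^2\big(\frac1{N+1}-2\mu_1\big)\ge\frac3{4(N+1)}$, a contradiction.

Put $\xi:=u+2\zeta$. As $\zeta$ is linear in $(u,v)$, for $t\ne0$ we have

$$u\,\partial_uW+v\,\partial_vW=t^{N+7}\big[256\zeta^2(\zeta^2-1)+2\xi(\xi-1)\big],$$

and the left side vanishes at $t=0$. If this quantity is nonnegative at $z_j$, then (10) gives $\|(u_j,v_j)\|\le\|(u_{j-1},v_{j-1})\|$. If it is negative, then $|\zeta_j|\le\frac32$ and $|\xi_j|\le7$. In that case $|u_j|\le10$ and $|v_j|=|t_j|\,|u_j+\eta\zeta_j|\le11$, so $\|(u_j,v_j)\|\le15$. □

**Proposition 1 (Divergence of the outer iterates)** *Let (10) and (11) hold with $\mu_j\to0$. Let $0=j_0<j_1<\cdots$ be such that $\mu_j$ is constant on each loop $j_{k-1}<j\le j_k$, and*

$$\limsup_k\ \mu_{j_k+1}/\mu_{j_k}\le1/r .$$

*Suppose that $\|\nabla\Phi_{\mu_i}(z_i)\|=O(\mu_i^\gamma)$ along infinitely many of the indices $i=j_k$. Then $\{z_{j_k}\}$ does not converge.*

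*Proof* Call the indices $i$ in the last hypothesis *accurate*, and put $\tau_j:=\mu_j^{1/N}$. Suppose that $z_{j_k}\to z^*=(t^*,u^*,v^*)$.

The accurate indices give $\nabla p(z^*)=0$, so $t^*=0$ and $p(z^*)=0$. Within loop $k$, descent gives $p(z_j)\le p(z_{j_{k-1}})+2\mu_j\to0$. Therefore $t_j\to0$ along the full sequence. By Lemma 3 and divisibility of $W$ by $t^{N+3}$, the derivatives of $\Phi_{\mu_j}$ at $z_j$ satisfy

$$\partial_t\Phi=(1+o(1))\,t_j^N-(1+o(1))\,\tau_j^N,\qquad|\partial_u\Phi|+|\partial_v\Phi|=O(|t_j|^{N+3}).\tag{12}$$

**Step 1: Location of the accurate iterates.** Along accurate indices, (12) gives $t_i/\tau_i\to1$. Since $N\gamma>N+7$, we have $\mu_i^\gamma=o(t_i^{N+7})$. By (9), $\nabla Q(u_i,\zeta_i)\to0$. Hence $\zeta_i\to\zeta^*$ along these indices, where

$$(u^*,\zeta^*)\in\{(3,-1),\ (1,0),\ (-1,1)\}.$$

Put $\sigma:=\operatorname{sign}u^*$. In all three cases, $|u^*|\ge1$ and $-1\le\sigma\zeta^*\le0$.

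**Step 2: Behavior of $t$.** Fix $\omega\in(0,1)$ and let $j$ be large. If $t_j\ge(1+\omega)\tau_j$, then (10) and (12) give

$$t_j<t_{j-1},\qquad|u_j-u_{j-1}|+|v_j-v_{j-1}|\le c_\omega\,t_j^3\,(t_{j-1}-t_j).\tag{13}$$

If $t_j<(1-\omega)\tau_j$, they give $t_j>t_{j-1}$.

Since $\tau_j$ is nonincreasing, induction from a late accurate index shows that $t_j\ge(1-\omega)\tau_j$ for all later $j$. By (13), also $t_j\le\max\{t_l,(1+\omega)\tau_l\}$ for $j\ge l$ and large $l$. As $\omega$ is arbitrary,

$$t_l\ge(1-o(1))\,\tau_l>0,\qquad\sup_{j\ge l}t_j\le(1+o(1))\,t_l\qquad(l\to\infty).\tag{14}$$

**Step 3: A parameter update forces a crossing.** Let $i$ be a large accurate index, and let $i'>i$ be the first index with $t_{i'}\le\vartheta t_i$. For $i<j<i'$ we have

$$t_j>\vartheta t_i,\qquad\tau_j\le\tau_{i+1}\le(r^{-1/N}+o(1))\,t_i .$$

So (13) holds at these indices with a fixed $\omega$. Summing it, and using (12) for step $i'$, gives

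$$|u_{i'}-u_i|+|v_{i'}-v_i|=o(t_i).$$

Moreover, $\sigma v_i/t_i\to|u^*|+\eta\sigma\zeta^*\ge|u^*|-\eta>0$. Since $0<t_{i'}\le\vartheta t_i$,

$$\liminf\ \sigma\zeta_{i'}\ge\frac1\eta\Big(\frac{|u^*|-\eta}{\vartheta}-|u^*|\Big)\ge\frac{(1-\vartheta)-\eta}{\eta\vartheta}>2 .$$

On the other hand, $\sigma\zeta_i\to\sigma\zeta^*\le0$ along accurate indices. Hence there are arbitrarily late pairs $l<l'$ with

$$\sigma\zeta_l>\tfrac35,\qquad\sigma\zeta_{l'}<\tfrac25,\qquad\tfrac25\le\sigma\zeta_j\le\tfrac35\quad(l<j<l').$$

**Step 4: The ridge prevents a return.** For $l<j<l'$, Lemma 3 gives

$$\sigma Q_\zeta(u_j,\zeta_j)\le-\tfrac{256}3+4\big(15+\tfrac65+1\big)<-16 .$$

By (9) and (10), these steps satisfy

$$\sigma(v_j-v_{j-1})\ge16\,\alpha_jt_j^{N+6},\qquad|u_j-u_{j-1}|=O(t_j)\,\sigma(v_j-v_{j-1}).$$

By (12), step $l'$ changes $u$ and $v$ by $o(t_{l'})$. Since $v$ is bounded, summation gives

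$$\max_{l\le j\le l'}|u_j-u_l|=o(1),\qquad\sigma v_{l'}\ge\sigma v_l-o(t_{l'}).$$

Substituting $v=t(u+\eta\zeta)$, we obtain

$$\sigma u_l+\frac{2\eta}5\ \ge\ \frac{t_l}{t_{l'}}\Big(\sigma u_l+\frac{3\eta}5\Big)-o(1).\tag{15}$$

*Case 1: $\sigma u_l\ge0$ for infinitely many pairs.* By (14), $t_l/t_{l'}\ge1-o(1)$. This contradicts (15).

*Case 2: $\sigma u_l<0$ for all late pairs.* Then $|u_j-u^*|\ge1-o(1)$ for $l\le j\le l'$. None of these indices ends a loop, so they lie in one loop $k$, and $\tau_l=\tau_{l'}$.

Suppose that $t_l\ge(1+\omega)\tau_l$ for a fixed $\omega$ and infinitely many pairs. Applying (13) backward from $l$ to the first step of the loop gives $u_l=u_{j_{k-1}}+o(1)\to u^*$, which is impossible. Thus $t_l\le(1+o(1))\tau_l$. Together with (14), this gives $t_l/t_{l'}\to1$, which again contradicts (15). □

### 5.3 The Exact Threshold over Sparse Symmetric Sets

**Theorem 4 (Accurate inner loops can prevent convergence)** *Let $\Omega$ be a sparse symmetric set with $\dim\Omega\ge3$, and let $r>1$, $\gamma>1$, and $\rho_1>0$. There are a polynomial $f$, bounded below, and a nonempty relatively open set $U\subseteq\Omega$ with the following property. Suppose that*

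$$\rho_{k+1}\ge r\rho_k\ \text{ for all }k,\qquad\varepsilon_k\le\rho_k^{-\gamma}\ \text{ for infinitely many }k .$$

*Then every run of Algorithm 1 with $y_0\in U$ is bounded, all $y_j$ have the same support of size $s$, and neither $\{x^{(k)}\}$ nor $\{y^{(k)}\}$ converges.*

*Proof* **Local coordinates.** Fix a piece $C\cap S_{\mathcal L}$ with affine hull $A$. No coordinate in $\mathcal L$ vanishes identically on the piece, since otherwise all would, by symmetry. So its relative interior contains a point $\bar y$ with support $\mathcal L$. Choose $\varrho>0$ such that, in the closed ball of radius $40\varrho$ about $\bar y$, the sets $\Omega$ and $A$ coincide and the coordinates in $\mathcal L$ do not vanish. Then $P_\Omega=P_A$ on the concentric ball of radius $20\varrho$.

Take orthonormal coordinates for $(x-\bar y)/\varrho$ adapted to $A$. Let $t,u,v$ be three coordinates along $A$, and let $w$ be one normal to $A$, which exists because $s<n$. Define

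$$f(x):=\chi\varrho^2\Big(p(t,u,v)+(1+t)w+\frac{w^2}2\Big),\qquad\chi:=\frac{\rho_1}{8(N+1)} .$$

The bracket is at least $t^{N+1}/(N+1)-(1+t)^2/2$, so $f$ is bounded below. Let $U$ be the set of $y\in\Omega$ with $\|y-\bar y\|<\varrho$ and $p<1/(2(N+1))$.

**Reduction to (10).** Put $\tilde\rho:=\rho_k/\chi$ and suppose $y_{j-1}\in A$. The $x$-update leaves all coordinates other than $t,u,v,w$ unchanged. Minimizing first over $w$ gives $w=-(1+t)/(1+\tilde\rho)$. The remaining minimization is (10) with

$$\mu_j=\frac1{1+\tilde\rho},\qquad\alpha_j=\frac1{\tilde\rho},$$

and (11) holds. By Lemma 3 and induction, $\|x_j-\bar y\|\le20\varrho$. The $y$-update therefore just resets $w$ to zero. This proves boundedness and constancy of the support. The inner loops terminate by Remark 1.

**Divergence.** By (1) and (10), the stopping test reads

$$\|\nabla\Phi_{\mu_j}(z_j)\|\le\varepsilon_k/(\chi\varrho).$$

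All hypotheses of Proposition 1 hold, so $\{y^{(k)}\}$ does not converge. Neither does $\{x^{(k)}\}$, because $x^{(k)}-y^{(k)}\to0$. □

Adding a nonnegative function that vanishes on the ball of radius $20\varrho$ does not change these runs. The example can thus be made coercive within the class of $C^2$ semialgebraic functions.

**Corollary 1 (Exact tolerance threshold)** *Let $\Omega$ be a tame sparse symmetric set with $\dim\Omega\ge3$, and let $\rho_{k+1}\ge r\rho_k$ for some $r>1$ and all $k$. The following are equivalent:*

*(i) For every $\delta>0$, $\varepsilon_k\ge\rho_k^{-1-\delta}$ for all large $k$.*

*(ii) For every $f$ satisfying Assumption 1, every bounded run of Algorithm 1 has finite length.*

*(iii) For every polynomial $f$ that is bounded below, the outer iterates of every bounded run converge.*

*Proof* Theorem 2 shows that (i) implies (ii), and (ii) implies (iii). If (i) fails, then $\varepsilon_k<\rho_k^{-\gamma}$ infinitely often for some $\gamma>1$. Theorem 4 then shows that (iii) fails. □

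**Proposition 2 (Two further sharp exponents)**

*(i) Let $\Omega$ be a sparse symmetric set with $\dim\Omega\ge3$, and let $0<\beta<\frac12$. There are a polynomial bounded below, a constant $c>0$, and a nondecreasing schedule $\rho_k\ge ck^\beta$ for which single-loop PD has a bounded run that does not converge.*

*(ii) Let $\rho_{k+1}\ge r\rho_k$ with $r>1$, and let $0<\varepsilon_k$, with $\varepsilon_k\le\rho_k^{-\gamma'}$ infinitely often for some $\gamma'>0$. There are a quadratic objective and a sum-of-squares penalty on $\mathbb R^3$ for which the method of Section 4.5, with proximal point steps, has a bounded run whose outer iterates do not converge.*

*Proof* (i) Take a run from Theorem 4 with $\gamma=1/(2\beta)$, penalties $2^k$, and tolerances $2^{-\gamma k}$. Every accumulation point of $\{z_{j_k}\}$ is critical for $p$, so $t_{j_k}\to0$. Hence (12) holds at these indices and gives $t_{j_k}^N=O(2^{-k})$. It follows that $p(z_{j_k})=O(2^{-k})$.

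Since $\Phi_\mu\ge-2\mu$ along the run, the total decrease in loop $k$ is $O(2^{-k})$. Each sweep except the last lowers $\Phi_{\mu_j}$ by at least

$$\frac{\alpha_j}2\|\nabla\Phi_{\mu_j}(z_j)\|^2\ge c_1\,2^{-(1+2\gamma)k}$$

for a constant $c_1>0$. So the first $k$ loops contain $O(2^{2\gamma k})$ sweeps, and the penalty used in sweep $j$ is at least $cj^\beta$. Regard each sweep as an outer iteration.

(ii) Take $p$ from Section 5.1 with $\gamma=1+\gamma'$, and let $f=-\chi(1+t)^2/2$ with $\chi=\rho_1/(8(N+1))$. Proximal point steps on $f+\rho_kp$ with weight $\rho_k$ satisfy (8). They coincide with (10) for $\alpha_j=1$ and $\mu_j=\chi/\rho_k$.

Start at a point satisfying (11), and end loop $k$ at the first step with $\rho_k\|z_j-z_{j-1}\|\le\varepsilon_k$. Such a step exists because $\Phi_\mu$ is bounded below. At that step $\|\nabla\Phi_{\mu_j}(z_j)\|\le\varepsilon_k/\rho_k$. Lemma 3 and Proposition 1 finish the proof. □

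## 6 Conclusion

Whole-sequence convergence of penalty decomposition does not require a bounded penalty. Under Assumption 1 and at least geometric penalty growth, bounded runs have finite length whenever $\varepsilon_k\ge\rho_k^{-1-o(1)}$. On sparse symmetric sets of dimension at least three, every tolerance sequence that violates this condition fails on some polynomial. For general tame penalty methods with descent inner solvers, the corresponding threshold is $\rho_k^{-o(1)}$, with no constraint qualification.

The counterexamples are nonconvex and highly degenerate, so they describe the worst case. We have not determined the exact tolerance threshold for subgeometric penalties, or for feasible sets of dimension one or two.
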